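# Answering Conjunctive Queries over $\mathcal{EL}$ Knowledge Bases with Role Chains: An NP/PSpace Dichotomy for Fragments of Polynomial Span

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjunctive query (CQ) answering in OWL 2 EL is PSpace-complete in combined complexity. Stefanoni and Motik showed that it drops to NP when transitivity is the only kind of role chain. We extend this bound to *tame* sets of regular role axioms, which admit restricted left and right identities, non-recursive compositions, and axioms that count modulo a number. The bound requires a polynomial *span*: unfolding the non-recursive axioms must give chains of polynomial length.

We also prove matching lower bounds. Call a class of regular role boxes a *fragment* if it is closed under renaming, deletion of axioms, disjoint union, and addition of fresh subroles. CQ answering is PSpace-complete for every fragment with a member that is not tame, and for every fragment in which members of exponential span can be constructed in polynomial time. Thus each fragment of polynomial span is NP-complete or PSpace-complete, and tameness decides which. The NP algorithm also handles certain non-regular axioms that OWL 2 excludes.

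## 1 Introduction

The description logics of the $\mathcal{EL}$ family are the basis of the ontology language OWL 2 EL (Baader, Brandt, and Lutz 2008). Among their features are role chains, which can state that parthood is transitive, or that whatever is located in a part is located in the whole. Role chains leave subsumption tractable, but they strongly affect the cost of answering conjunctive queries (CQs) over a knowledge base (KB).

With arbitrary role chains, CQ answering is undecidable (Krötzsch, Rudolph, and Hitzler 2007; Rosati 2007). If the set of role axioms, called the RBox, is regular, then the problem is PSpace-complete in combined complexity, and it is in NP for each fixed RBox (Stefanoni et al. 2014). Conjunctive regular path queries over lightweight ontologies are likewise PSpace-complete (Bienvenu, Ortiz, and Šimkus 2015; see also Baget et al. 2026). Stefanoni and Motik (2015) proved an NP bound with the RBox as part of the input, provided that all chains are transitivity axioms.

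To our knowledge, that bound has not been extended to other role chains. It does not cover the axiom about locations mentioned above, and the known lower bounds do not say which chains cause PSpace-hardness. We address both points.

In Section 3 we give an NP algorithm for RBoxes whose role languages can be generated, in nondeterministic polynomial time, as unions of *counted products*. The algorithm supports nominals, ranges, Self, and reflexive roles. Matches may lie exponentially deep in the canonical model, and we find them by integer programming.

In Section 4 we define *tame* RBoxes by four conditions that can be checked in polynomial time. We show that the algorithm applies to tame RBoxes of polynomial span. This class strictly contains that of Stefanoni and Motik. The algorithm also applies to some non-regular extensions of the class.

In Section 5 we consider *fragments*: classes of regular RBoxes closed under renaming, deletion, disjoint union, and addition of fresh subroles. A single non-tame member makes a fragment PSpace-hard, even for queries with two variables. This gives a dichotomy for all fragments of polynomial span, with chains of any length. We also show that efficiently constructible exponential span causes PSpace-hardness.

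Detailed proofs follow in the appendices.

## 2 Preliminaries

**Knowledge bases and queries.** Let $A,A'$ range over concept names and $\top$, and let $B$ also range over $\bot$. A *TBox* is a finite set of axioms of the forms

$$A\sqsubseteq B,\quad A\sqcap A'\sqsubseteq B,\quad A\sqsubseteq\{a\},\quad \exists R.A\sqsubseteq B,\quad \mathsf{range}(R,A),$$
$$A\sqsubseteq\exists R.A',\quad A\sqsubseteq\exists R.\mathsf{Self},\quad \exists R.\mathsf{Self}\sqsubseteq A.$$

An *RBox* $\mathcal R$ is a finite set of axioms $\rho\sqsubseteq R$, where the *body* $\rho$ is a possibly empty word of roles and the *head* $R$ is a role. Its size $|\mathcal R|$ is its number of role occurrences. An *ABox* is a finite set of facts $A(a)$ and $R(a,b)$.

The *subrole* relation is the reflexive and transitive closure of the axioms $S\sqsubseteq R$, and $\mathsf{sub}(R)$ is the set of subroles of $R$. A role is *simple* if none of its subroles heads an axiom with a body of length at least two. The set $\mathsf{ran}(R)$ contains each $A$ such that the TBox has an axiom $\mathsf{range}(R',A)$ with $R\in\mathsf{sub}(R')$.

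A KB $\mathcal K$ consists of a TBox, an RBox, and an ABox. As in OWL 2 EL, roles in Self concepts must be simple, and $\mathsf{ran}(R)\subseteq\mathsf{ran}(S)$ must hold for each axiom $\rho S\sqsubseteq R$. The semantics is the usual first-order one. *CQ answering* is the problem of deciding $\mathcal K\models q$ for a Boolean CQ $q$, with both as input. We assume that $\mathcal K$ mentions some individual and all symbols of $q$.

**Regular RBoxes.** The language $L(R)$ contains all words obtained from $R$ by replacing heads with bodies zero or more times. We extend $L$ to words by concatenation and to sets by union.

An RBox is *regular* (Horrocks, Kutz, and Sattler 2006) if, for some strict partial order $\prec$, each axiom has one of the following forms, where $S\prec R$ and all roles of $u$ are $\prec R$.

| Name | Form |
|---|---|
| reflexivity | $\varepsilon\sqsubseteq R$ |
| inclusion | $S\sqsubseteq R$ |
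| transitivity | $RR\sqsubseteq R$ |
| composition | $u\sqsubseteq R$, with $u$ of length at least two |
| propagation | $uR\sqsubseteq R$ or $Ru\sqsubseteq R$, with $u$ nonempty |

In a propagation, $u$ is a *left* or a *right argument* of $R$, respectively. These arguments form the sets $\mathsf{lt}(R)$ and $\mathsf{rt}(R)$. We call a role transitive or reflexive if it heads the corresponding axiom. The logic of Stefanoni and Motik allows just the first three forms, once roles that are subroles of each other have been merged.

Let $\mathsf{Base}(R)$ be the union of $\{R\}$ and of $L(\rho)$ for all reflexivity, inclusion, and composition axioms $\rho\sqsubseteq R$. Then, as in Horrocks and Sattler (2004),

$$L(R)=\begin{cases}K^+&\text{if $R$ is transitive,}\\ K&\text{otherwise,}\end{cases}\qquad K=L(\mathsf{lt}(R))^*\,\mathsf{Base}(R)\,L(\mathsf{rt}(R))^*.\tag{1}$$

Indeed, all words on the right are derivable, and the right-hand side contains $R$ and is closed under the axioms with head $R$.

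Consider derivation trees that use only inclusions and compositions. The *span* of a role is the largest number of leaves of such a tree rooted at that role. The span of an RBox is the largest span of its roles. Its *composition depth* $d$ is the largest number of compositions on a branch of such a tree. The span is at most $|\mathcal R|^d$.

**Fragments.** A *fragment* is a nonempty class of regular RBoxes that is closed under

- injective renaming of roles,
- deletion of axioms,
- union of RBoxes that share no role, and
- addition of inclusions $E\sqsubseteq S_1,\dots,E\sqsubseteq S_k$ for a fresh role $E$.

A class has *polynomial span* if one polynomial in $|\mathcal R|$ bounds the span of every member $\mathcal R$. CQ answering *for* a class is the problem restricted to KBs whose RBox belongs to the class.

We use three known results. CQ answering is NP-hard with an empty TBox and RBox (Chandra and Merlin 1977). It is in PSpace for regular RBoxes (Stefanoni et al. 2014). Solvability of systems of linear inequalities over $\mathbb N$ is in NP (Papadimitriou 1981).

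## 3 Answering CQs with Counted Products

In this section, RBoxes need not be regular. The following example shows why we cannot simply guess a small part of the canonical model.

**Example 1.** Let $p_1,\dots,p_n$ be the first $n$ primes. Take the fact $A(a)$, the TBox
$$A\sqsubseteq\exists E.B,\qquad B\sqsubseteq\exists X.C,\qquad C\sqsubseteq\exists X.C,$$
and the role axioms $E\sqsubseteq R_i$ and $R_iX^{p_i}\sqsubseteq R_i$ for $1\le i\le n$. The query $\exists y.\,C(y)\wedge\bigwedge_iR_i(a,y)$ is entailed, but its shallowest match is at depth $1+p_1\cdots p_n$.

### 3.1 Datalog Translation

We represent the canonical model using a variant of the datalog translation of Krötzsch, Rudolph, and Hitzler (2008), Stefanoni, Motik, and Horrocks (2013), and Stefanoni and Motik (2015).

**Definition 1.** The program for $\mathcal K$ contains the ABox, the facts $\mathsf{ind}(a)$ and $\top(a)$ for each individual $a$ of $\mathcal K$, and the following rules.

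- TBox axioms of the first five forms, and role axioms with nonempty bodies, are read as rules. In particular, $A\sqsubseteq\{a\}$ gives $A(x)\to x\approx a$.
- $A\sqsubseteq\exists R.A'$ gives $A(x)\to R(x,o_{R,A'})\wedge A'(o_{R,A'})\wedge\top(o_{R,A'})$, with a new constant $o_{R,A'}$.
- $A\sqsubseteq\exists R.\mathsf{Self}$ gives $A(x)\to\mathsf{Self}_R(x)$, and $\exists R.\mathsf{Self}\sqsubseteq A$ gives the converse rule.
- $\varepsilon\sqsubseteq R$ gives $\top(x)\to\mathsf{Self}_R(x)$, and $S\sqsubseteq R$ also gives $\mathsf{Self}_S(x)\to\mathsf{Self}_R(x)$.
- Each role $R$ gives $\mathsf{Self}_R(x)\to R(x,x)$ and $\mathsf{ind}(x)\wedge R(x,x)\to\mathsf{Self}_R(x)$.

Let $J$ be the least model of this program, with equal constants merged. It is computable in polynomial time, since each rule body is a path or has at most two variables. Let $V$ be the set of elements satisfying $\top$, and call those satisfying $\mathsf{ind}$ *named*. The graph $G$ on $V$ has three kinds of edges labelled $R$:

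- a *direct edge* from $v$ to $o_{R,A'}$, if $A\sqsubseteq\exists R.A'$ is an axiom, $A(v)\in J$, and $o_{R,A'}$ is not named;
- a *self-edge* at $v$, if $\mathsf{Self}_R(v)\in J$;
- a *return edge* from $v$ to $c$, if $R(v,c)\in J$ and $c$ is named.

We unravel $G$ into a graph $U$. Its nodes are the walks of direct edges that start at named elements, and the named elements are its roots. We write $\mathsf{last}(d)$ for the end of the walk $d$. Each edge $e$ of $G$ leaving $\mathsf{last}(d)$ gives an edge of the same kind and label leaving $d$. This edge leads to $de$ if $e$ is direct, to $d$ if $e$ is a self-edge, and to the root $c$ if $e$ returns to $c$.

The interpretation $I$ has the nodes of $U$ as its domain and maps individuals to their roots. It satisfies $A(d)$ iff $A(\mathsf{last}(d))\in J$. It satisfies $R(d,d')$ iff some walk from $d$ to $d'$ in $U$ has its label in $L(R)$.

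**Proposition 1.** *$\mathcal K$ is unsatisfiable iff $J$ contains a fact $\bot(v)$. If $\mathcal K$ is satisfiable, then $\mathcal K\models q$ iff $I\models q$.*

### 3.2 The CQ Answering Algorithm

Several query atoms may constrain the same branch of $U$. We shall cut the branches into polynomially many segments, so that within a segment only the number of occurrences of each role matters.

For sets of roles $\Sigma,\Gamma$ and $x\in\mathbb N$, let $[\Sigma,\Gamma]^x=\Sigma^*(\Gamma\Sigma^*)^x$. A word of this language has $x$ *counted* positions, which carry roles of $\Gamma$, and its other positions carry roles of $\Sigma$. Writing $|w|_\Gamma$ for the number of letters of $w$ in $\Gamma$, we have

$$w\in[\Sigma,\Gamma]^x\iff w\in(\Sigma\cup\Gamma)^*\ \text{ and }\ |w|_{\Gamma\setminus\Sigma}\le x\le|w|_\Gamma.\tag{2}$$

**Definition 2.** A *counted product* consists of *factors* $(\Sigma_1,\Gamma_1),\dots,(\Sigma_k,\Gamma_k)$ and a system $\varphi$ of linear inequalities whose variables include $x_1,\dots,x_k$. Its language is the union of
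$$[\Sigma_1,\Gamma_1]^{x_1}\cdots[\Sigma_k,\Gamma_k]^{x_k}$$
over all solutions of $\varphi$ in $\mathbb N$.

A *generator* for a class of RBoxes is a nondeterministic polynomial-time procedure that, given a member of the class and a role $R$, outputs a counted product. The languages of its possible outputs must have the union $L(R)$.

The languages $\{\varepsilon\}$, $\Gamma$, and $\Sigma^*$ are counted products, and counted products are closed under concatenation. Finite unions of products of letters and languages $\Sigma^*$ form level 3/2 of the Straubing–Thérien hierarchy. For that level, DFA intersection is known to be in NP (Arrighi et al. 2021).

Like Stefanoni and Motik, we guess a skeleton of the match. Our skeletons also record where the walk for an atom passes from one factor to the next.

**Definition 3.** A *skeleton* is a finite forest with a labelling $\lambda$ of its nodes by elements of $V$ and a map $\pi$ from the terms of $q$ to its nodes. Roots must have named labels, each individual must be mapped to a root labelled by that individual, and $A(\lambda(\pi(t)))\in J$ must hold for each atom $A(t)$ of $q$.

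A *move* from a node $n$ to a node $n'$ is a *descent* to a child, a *stay* with $n'=n$, or a *jump* to a root. A *route* for an atom $R(t,t')$ and a product with $k$ factors is a sequence of moves leading from $\pi(t)$ to $\pi(t')$. Each move carries an *index* in $\{1,\dots,k\}$, and the indices are nondecreasing.

**Algorithm 1.**

1. Compute $J$ and $G$. Accept if $J$ contains a fact $\bot(v)$.
2. Run the generator once for each binary atom of $q$. Let $N=3(m+3f)$, where $m$ is the number of terms of $q$ and $f$ is the total number of factors.
3. Guess a skeleton with at most $N$ nodes. For each binary atom whose product has $k$ factors, guess a route with at most $k(N+2)$ moves.
4. Accept if there are walks in $G$ and numbers $z_\mu\in\mathbb N$, one number for each move $\mu$, with the following properties.
   - Each skeleton edge, stay, and jump from $n$ to $n'$ has a walk from $\lambda(n)$ to $\lambda(n')$. The walk of a skeleton edge uses only direct edges, and that of a stay uses only self-edges. A descent takes the walk of its skeleton edge.
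   - The walk of a move $\mu$ with index $i$ has its label in $[\Sigma_i,\Gamma_i]^{z_\mu}$.
   - For each route, $\varphi$ has a solution in which each $x_i$ is the sum of the numbers $z_\mu$ of the moves with index $i$.

Step 4 is decided by an integer program whose variables count edge occurrences. This standard description of Parikh images (Seidl et al. 2004) has also been used for path queries over graphs (Barceló et al. 2012).

**Theorem 1.** *CQ answering is in NP for every class of RBoxes, regular or not, that has a generator.*

## 4 Tame RBoxes

We next give a syntactic criterion for the existence of a generator. It mainly restricts the roles that occur under a star or a plus in (1).

**Definition 4.** In a regular RBox, a role is *iterated* if it is transitive or occurs in an argument. A role is *plain* if none of its subroles heads a composition or a propagation. The RBox is *tame* if the following conditions hold.

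- **(T1)** Every argument is a power $X^k$ of a single role.
- **(T2)** If $X$ is iterated, then $X$ heads no composition, its arguments have length one, and every other role in an axiom with head $X$ is plain.
- **(T3)** If an iterated role has a left argument $S$ and a right argument $T$, then $S=T$.
- **(T4)** If $X\ne Y$, and $X^k$ and $Y^l$ are both left or both right arguments of one role, then $k=l=1$ and $X$ has no argument other than $Y$.

**Example 2.** The RBox of Example 1 is tame, and so is the following one.

$$\begin{aligned}
\mathit{partOf}\cdot\mathit{partOf}&\sqsubseteq\mathit{partOf}&\qquad \mathit{locatedIn}\cdot\mathit{partOf}&\sqsubseteq\mathit{locatedIn}\\
\mathit{locatedIn}\cdot\mathit{locatedIn}&\sqsubseteq\mathit{locatedIn}& \mathit{partOf}\cdot\mathit{locatedIn}&\sqsubseteq\mathit{locatedIn}\\
\mathit{hasLesion}\cdot\mathit{locatedIn}&\sqsubseteq\mathit{affects}
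\end{aligned}$$

The RBox $\{XS\sqsubseteq X,\ X\sqsubseteq T,\ TT\sqsubseteq T\}$ violates (T2), although each of its proper subsets is tame.

**Theorem 2.** *Every class of tame RBoxes of polynomial span has a generator. Hence CQ answering for such a class is in NP.*

Without compositions and propagations, every role is plain and the span is one. Theorem 2 therefore contains the NP bound of Stefanoni and Motik. It can also be extended beyond regularity, to axioms such as
$$\mathit{hasParent}\cdot\mathit{sameGeneration}\cdot\mathit{hasChild}\sqsubseteq\mathit{sameGeneration}.$$

**Corollary 1.** *The NP bound of Theorem 2 persists if the RBoxes are extended by axioms $SRT\sqsubseteq R$, at most one for each head, subject to two conditions. The role $R$ has no arguments and is not a subrole of an iterated role. The roles $S$ and $T$ are simple in the extended RBox and have no reflexive subroles.*

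For comparison, queries with path atoms over $\{S^jT^j\mid j\ge0\}$ make entailment undecidable for $\mathcal{ALC}$ TBoxes (Bednarczyk 2024).

## 5 Lower Bounds and the Dichotomy

Every violation of tameness lets a query store one bit along a branch of $U$. Disjoint copies of the offending axioms then provide the memory of a machine, and the TBox provides its control.

Simulating memory by an intersection of languages goes back to Kozen (1977). Krötzsch, Rudolph, and Hitzler (2007) transferred such intersections to CQs, and Fleischer and Kufleitner (2018) used many copies of one small monoid. Our task is to extract the memory from *every* non-tame RBox, and from every RBox of large span.

**Theorem 3.** *CQ answering for a fragment $\mathcal C$ is PSpace-hard, even for queries with two variables and ABoxes with one fact, in each of the following cases.*

1. *Some member of $\mathcal C$ is not tame.*
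2. *Given $n$ in unary, a member of $\mathcal C$ of span at least $2^n$ can be computed in polynomial time.*

Theorems 2 and 3, together with the bounds recalled in Section 2, give the classification.

**Theorem 4.** *Let $\mathcal C$ be a fragment of polynomial span. CQ answering for $\mathcal C$ is NP-complete if all members of $\mathcal C$ are tame, and PSpace-complete otherwise.*

The four closure operations preserve tameness and any bound on the composition depth. Theorem 4 therefore applies to each fragment generated by finitely many RBoxes, and it suffices to test those RBoxes for tameness. It also has the following consequence.

**Corollary 2.** *Fix $d\ge0$. The tame RBoxes of composition depth at most $d$ form a fragment for which CQ answering is in NP. Unless NP = PSpace, it contains every other such fragment of composition depth at most $d$.*

Closure under deletion matters here. Adding $S\sqsubseteq T$ to the non-tame RBox of Example 2 gives $L(T)=\{S,T,X\}^+$. The result is still not tame, but Theorem 1 applies to its disjoint copies with fresh subroles.

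## 6 Outlook

Three cases are not classified here: classes that lack one of the closure properties, classes of non-regular RBoxes, and tame fragments whose span is superpolynomial without meeting the condition of Theorem 3(2). Our results also concern worst-case complexity only. Whether Algorithm 1 can be turned into a practical filtering procedure remains to be seen.

## A Proof of Proposition 1

Suppose that $J$ contains no fact $\bot(v)$. We show that $I$ is a model of $\mathcal K$.

By definition, $I$ satisfies the RBox, the ABox, and the axioms $A\sqsubseteq B$ and $A\sqcap A'\sqsubseteq B$. Since $J$ satisfies the RBox on $V$, the map $\mathsf{last}$ is a homomorphism from $I$ to $J$. This gives the axioms $\exists R.A\sqsubseteq B$ and $\mathsf{range}(R,A)$.

The only node that ends in a named element is the corresponding root, which gives $A\sqsubseteq\{a\}$. Direct and return edges witness the axioms $A\sqsubseteq\exists R.A'$, and self-edges witness $A\sqsubseteq\exists R.\mathsf{Self}$.

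Finally, let $R$ be simple and let $I$ satisfy $R(d,d)$. Then $R$ has a reflexive subrole, or a subrole of $R$ labels a self-edge at $d$, or $d$ is a root and such a subrole labels a return edge from $d$ to $d$. In each case $\mathsf{Self}_R(\mathsf{last}(d))\in J$. This gives the axioms $\exists R.\mathsf{Self}\sqsubseteq A$.

Now let $\mathcal M$ be any model of $\mathcal K$. Put $[a]=\{a^{\mathcal M}\}$, and let $[o_{R,A}]$ be the set of elements of $A^{\mathcal M}$ that have an $R$-predecessor. By induction on derivations, $[u]\ne\emptyset$ for each constant $u$ in a derived fact, and derived facts have the following properties.

- $B(u)$ implies $[u]\subseteq B^{\mathcal M}$.
- $\mathsf{ind}(u)$ implies that $[u]$ is a singleton, and $u\approx v$ implies $[u]=[v]$.
- $\mathsf{Self}_R(u)$ implies that every element of $[u]$ has an $R$-loop.
- $R(u,v)$ implies that every element of $[u]$ has an $R$-successor in $[v]$, and that $[v]\subseteq A^{\mathcal M}$ for all $A\in\mathsf{ran}(R)$.

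Three rules need comment. The rule for $A\sqsubseteq\{a\}$ uses $[u]\neq\emptyset$. The rule for $\rho S\sqsubseteq R$ uses $\mathsf{ran}(R)\subseteq\mathsf{ran}(S)$. The rule with body $\mathsf{ind}(x)\wedge R(x,x)$ uses that $[u]$ is a singleton. The other rules preserve the properties directly.

In particular, $J$ contains no fact $\bot(v)$. Starting at the roots, we can choose $h(d)\in[\mathsf{last}(d)]$ for each node $d$ so that $h$ preserves direct edges. By the properties above, $h$ also preserves concepts, individuals, self-edges, and return edges. Since $\mathcal M$ satisfies the RBox, $h$ is a homomorphism from $I$ to $\mathcal M$. Both claims follow. ∎

## B Proof of Theorem 1

**Running time.** Only step 4 needs an argument. For each of its polynomially many walks, guess the set $F$ of edges used. Check that these edges have the permitted kinds and that each is reachable within $F$ from the start of the walk.

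Introduce a variable $y_e\ge1$ for each $e\in F$. Require that the outflow minus the inflow is $1$ at the start, $-1$ at the end, and $0$ elsewhere; if start and end coincide, require $0$ everywhere. By Euler's theorem, the solutions are exactly the edge counts of the walks with edge set $F$ and the given endpoints.

By (2), the remaining conditions amount to checks on the labels in $F$ and linear inequalities. We obtain a system of polynomial size, whose solvability is in NP.

**Soundness.** Acceptance in step 1 is correct by Proposition 1. Suppose that step 4 accepts. Map each skeleton root $n$ to the root $h(n)=\lambda(n)$ of $U$. For a child $n'$ of a node $n$, obtain $h(n')$ by appending the walk of the edge $(n,n')$ to $h(n)$. Then $\mathsf{last}(h(n))=\lambda(n)$ for all $n$.

The walk of a move from $n$ to $n'$ lifts to a walk in $U$ from $h(n)$ to $h(n')$. For a jump, this holds because $\lambda(n')$ is named. Since
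$$[\Sigma,\Gamma]^x[\Sigma,\Gamma]^y=[\Sigma,\Gamma]^{x+y},$$
the lifted route of an atom $R(t,t')$ has its label in the language of its product, and hence in $L(R)$. Thus $h\circ\pi$ is a match of $q$ in $I$.

**Completeness.** By Proposition 1, it suffices to consider a satisfiable KB and a match of $q$ in $I$. For each binary atom, choose a witnessing walk in $U$ and an output of the generator whose language contains its label. Split the walk into one *piece* for each factor, and fix the counted positions of each piece.

We normalise each piece as follows. Keep its prefix up to and including the last return edge, if there is one. In the remainder, delete all uncounted self-edges. If $z>0$ counted self-edges are left there, replace the first by $z$ copies of itself and delete the others.

The endpoints of the piece and its membership in $[\Sigma_i,\Gamma_i]^{x_i}$ are unchanged. The piece now has four parts, each possibly empty: a walk to a root, direct edges, self-edges at one node, and further direct edges.

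Mark the images of the terms. For each piece, mark its end, the root reached by its first part, and the node of its third part, where these exist. This marks at most $m+3f$ nodes. Also mark the roots of their trees and the lowest common ancestors of marked nodes in the same tree. At most $N$ nodes are then marked.

Under the ancestor relation, the marked nodes form a skeleton with $\lambda=\mathsf{last}$. Each piece consists of at most one jump, at most one stay, and fewer than $N$ descents. Let $z_\mu$ be the number of counted positions in the move $\mu$. The projections of these walks to $G$ satisfy step 4. ∎

## C Proofs of Theorem 2 and Corollary 1

Fix a tame RBox. We describe the languages of iterated roles, then the starred languages in (1), and finally the generator.

**Iterated roles.** Let $X$ be iterated and put $\Gamma=\mathsf{sub}(X)$. Let $\Sigma_l$ and $\Sigma_r$ contain the subroles of its left and right arguments, respectively. Put
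$$\Sigma=\Sigma_l\cup\Sigma_r,\qquad M=\Sigma_l^*\,\Gamma\,\Sigma_r^*.$$

A plain role $S$ satisfies $\mathsf{sub}(S)\subseteq L(S)\subseteq\mathsf{sub}(S)^*$. By (T2), the language $K$ in (1) is therefore $\Sigma_l^*\,\mathsf{Base}(X)\,\Sigma_r^*$, and $\Gamma\subseteq\mathsf{Base}(X)\subseteq\Gamma^*$. In particular, $L(X)\subseteq(\Sigma\cup\Gamma)^*$.

By (T3), one of the following cases applies, for all $j\ge1$:

$$M^j=\begin{cases}[\Sigma,\Gamma]^j&\text{if }\Sigma_l=\Sigma_r,\\ \Gamma\,[\Sigma,\Gamma]^{j-1}&\text{if }\Sigma_l=\emptyset,\\ [\Sigma,\Gamma]^{j-1}\,\Gamma&\text{if }\Sigma_r=\emptyset.\end{cases}\tag{3}$$

So $M^j$ is a counted product in which $j$ can be a variable.

**Lemma 1.** *If $\varepsilon\in L(X)$, then $\Sigma\cup\Gamma\subseteq L(X)$. Otherwise, $L(X)$ is a union of counted products that can be listed in polynomial time, and*
$$M\subseteq L(X)\subseteq M\cup L(X)L(X).$$

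*Proof.* If $\varepsilon\in L(X)$, then $\varepsilon\in\mathsf{Base}(X)$, and the claim follows from (1).

Assume $\varepsilon\notin L(X)$. If $X$ is transitive, then $L(X)=M^+$, and the claims follow from (3).

Otherwise, a derivation of a word of $\mathsf{Base}(X)$ applies inclusions until it stops or applies the transitivity axiom of some $T\in\Gamma$. Hence $L(X)$ is the union of $M$ and of the languages $\Sigma_l^*\,\mathsf{sub}(T)^+\,\Sigma_r^*$ for transitive $T\in\Gamma$. These are counted products. A word outside $M$ has a middle part of length at least two, and cutting inside that part gives two words of $L(X)$. ∎

**Lemma 2.** *Let $\mathcal S$ be $\mathsf{lt}(R)$ or $\mathsf{rt}(R)$. Counted products whose union is $L(\mathcal S)^*$ can be generated in nondeterministic polynomial time.*

*Proof.* The case $\mathcal S=\emptyset$ is trivial. Suppose that $\mathcal S$ mentions two different roles. By (T1) and (T4), $\mathcal S$ is a set of roles that contains all arguments of its members. Let $\Delta$ be the set of subroles of its members. Then $\Delta\subseteq L(\mathcal S)\subseteq\Delta^*$, so $L(\mathcal S)^*=\Delta^*$.

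Otherwise $\mathcal S=\{X^{k_1},\dots,X^{k_m}\}$ for an iterated role $X$. Then $L(\mathcal S)^*=\bigcup_{j\in W}L(X)^j$, where
$$W=\{k_1y_1+\dots+k_my_m\mid y_1,\dots,y_m\in\mathbb N\}.$$
If $\varepsilon\in L(X)$, this union is $(\Sigma\cup\Gamma)^*$ by Lemma 1.

If $\varepsilon\notin L(X)$, factorise a word of the union into $j\in W$ words of $L(X)$, with $j$ as large as possible. Fewer than $k_1$ of these words lie outside $M$. Indeed, Lemma 1 would otherwise let us split $k_1$ of them, and $j+k_1\in W$. Consequently, $L(\mathcal S)^*$ is the union of the languages
$$M^{j_0}\,L(X)\,M^{j_1}\cdots L(X)\,M^{j_r}\qquad\text{with } r<k_1\text{ and } r+j_0+\dots+j_r\in W.$$

Guess $r$, guess which $j_i$ are zero, and choose a product from Lemma 1 for each occurrence of $L(X)$. Keep the other $j_i\ge1$ as variables, using (3). Membership in $W$ is a linear equation with additional variables $y_1,\dots,y_m$. ∎

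**Proof of Theorem 2.** On input $R$, the generator proceeds as follows.

If $R$ is transitive, then it is iterated. Its language is $(\Sigma\cup\Gamma)^*$ if it has a reflexive subrole and $M^+$ otherwise, and the generator outputs this product.

If $R$ is not transitive, the generator follows (1) and uses Lemma 2 for the two starred languages. For $\mathsf{Base}(R)$, it chooses either the letter $R$ or a reflexivity, inclusion, or composition axiom with head $R$. In the latter case it calls itself on each role of the body and concatenates the results.

By induction on $\prec$, the outputs have the union $L(R)$. The call tree is a derivation tree of inclusions and compositions. Its depth is at most $|\mathcal R|$, and its number of leaves is at most the span. Each call does polynomial work of its own, so the total time is polynomial. Theorem 1 now gives the NP bound. ∎

**Proof of Corollary 1.** By (T2), derivations from an iterated role involve only subroles of iterated roles. The new axioms therefore do not affect Lemmas 1 and 2. For the head of a new axiom, we have
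$$L(R)=\bigcup_{j\ge0}\,[\emptyset,\mathsf{sub}(S)]^j\ \mathsf{Base}(R)\ [\emptyset,\mathsf{sub}(T)]^j,$$
and (1) holds for all other roles. At such a head, the generator adds these two factors and equates their counters. Theorem 1 applies again. ∎

## D Proof of Theorem 3

### D.1 Machines and Cells

A *machine* has $n$ bits, initially zero, and a finite set of states, including an initial and a final one. An instruction $(s,i,b,b',s')$ applies in state $s$ if bit $i$ has value $b$. It sets that bit to $b'$ and enters $s'$. The machine *accepts* if it can reach the final state.

Acceptance is PSpace-hard: the bits can hold the tape of a polynomial-space Turing machine, and the states can hold its control state and head position. We may assume that the machine clears all bits before entering the final state. By adding intermediate states, we may also assume that every instruction with $b\ne b'$ is reachable only directly after a *test* $(\cdot,i,b,b,\cdot)$.

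A *pattern* is a regular expression formed by concatenating *steps* $\sigma$ and *loops* $\sigma^*$, where $\sigma$ is a set of roles and each loop directly follows a step. We identify a role with its singleton set. The *length* of a pattern is its number of steps. A pattern *fits* $R$ if its language intersects $L(R)$.

A *cell* consists of a regular RBox $\mathcal Q$ without reflexivity axioms, a role $R$, and pairs of patterns
$$\mathsf{open},\quad\mathsf{close},\quad\mathsf{idle},\quad\mathsf{op}(b,b')\ \text{ for } b,b'\in\{0,1\}.$$
The two patterns in each pair have the same positive length. All four operations have the same length, which is a multiple of the length of $\mathsf{idle}$.

A *history* is a sequence $z$ of operations and copies of $\mathsf{idle}$. It *fits* if both components of $\mathsf{open}\cdot z\cdot\mathsf{close}$ fit $R$. We regard $\mathsf{op}(b,b')$ as reading $b$ and then writing $b'$, $\mathsf{open}$ as writing 0, and $\mathsf{close}$ as reading 0. A history is *consistent* if each value read is the one last written. The cell is *exact* if the histories that fit are precisely the consistent ones.

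Extend the control graph of a machine by a *waiting* edge from each state to itself. A path then determines a history for each bit. A waiting edge contributes $\mathsf{idle}$ to all bits. An instruction $(s,i,b,b',s')$ contributes $\mathsf{op}(b,b')$ to bit $i$, and copies of $\mathsf{idle}$ of the same total length to each other bit.

**Lemma 3.** *From a machine and a cell, one can compute in polynomial time a KB $\mathcal K$ with one fact and a CQ $q$ with two variables such that $\mathcal K\models q$ iff all histories fit on some path from the initial to the final state. The RBox of $\mathcal K$ belongs to every fragment that contains $\mathcal Q$.*

*Proof.* Take $2n$ disjoint copies of $\mathcal Q$, called *tracks*, two for each bit. Let $R_k$ be the copy of $R$ in track $k$. Add an edge carrying $\mathsf{open}$ from a new state $\mathit{start}$ to the initial state, and an edge carrying $\mathsf{close}$ from the final state to a new state $\mathit{end}$.

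Each edge $e$ from $s$ to $s'$ now carries $2n$ patterns of a common length $l$. Use a concept $C_s$ for each state, put $D_{e,0}=C_s$, and add the following axioms with fresh symbols:
$$D_{e,j-1}\sqsubseteq\exists E_{e,j}.D_{e,j}\quad(1\le j\le l),\qquad D_{e,l}\sqsubseteq C_{s'}.$$
For each $k$, make $E_{e,j}$ a subrole of the track-$k$ copies of the roles in step $j$ of pattern $k$. If that step is followed by a loop $\sigma^*$, add $D_{e,j}\sqsubseteq\exists F.\mathsf{Self}$, where $F$ is a fresh subrole of the track-$k$ copies of the roles in $\sigma$. The RBox is built by the closure operations of a fragment, and each $F$ is simple.

Take the fact $C_{\mathit{start}}(a)$ and the query
$$q=\exists x\exists y.\ C_{\mathit{start}}(x)\wedge C_{\mathit{end}}(y)\wedge\bigwedge_kR_k(x,y).$$

The graph $U$ has no return edges. Its branches from $a$ to instances of $C_{\mathit{end}}$ correspond to the paths from $\mathit{start}$ to $\mathit{end}$. Since $L(R_k)$ is closed under replacing roles by subroles, only walks labelled by fresh roles need to be considered. Such a label lies in $L(R_k)$ iff its letters can be replaced by direct superroles in track $k$ to give a word of $L(R_k)$. Hence $R_k$ connects the ends of a branch iff the concatenated pattern of track $k$ fits $R$. ∎

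For an exact cell, $\mathcal K\models q$ therefore holds iff the machine accepts. We have two ways to obtain exact cells. In both, $\mathcal Q$ is regular and has no reflexivity axioms, and $\alpha,\beta$ are possibly empty patterns.

**Lemma 4.** *Let $P_0,P_1,Z$ be distinct roles. Suppose that, for all $w\in\{P_0,P_1,Z\}^*$, the pattern $\alpha ZwZ\beta$ fits $R$ iff $P_0P_1$ is not a factor of $w$. Then $\mathcal Q$ has an exact cell.*

*Proof.* The first components are
$$\mathsf{open}=\alpha ZP_0,\quad\mathsf{idle}=\{P_0,P_1\},\quad\mathsf{op}(b,b')=P_bZP_{b'},\quad\mathsf{close}=P_0Z\beta.$$
For the second components, exchange $P_0$ and $P_1$ outside $\alpha$ and $\beta$.

If $b'$ is written and $b$ is read next, the first component contains the block $P_{b'}\{P_0,P_1\}^jP_b$ between two occurrences of $Z$. This block can avoid $P_0P_1$ iff $(b',b)\ne(0,1)$. In the same way, the second component excludes exactly $(1,0)$. ∎

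**Lemma 5.** *Let $p\ge2$, let $\sigma$ be a step, and let $\gamma_r$ be a pattern of length $r$ for each $r\ge2p$. Suppose that each pattern*
$$\alpha\,\gamma_{r_0}\,\sigma^{j_1}\,\gamma_{r_1}\cdots\sigma^{j_m}\,\gamma_{r_m}\,\beta$$
*fits $R$ iff $p$ divides all $j_i$. Then $\mathcal Q$ has an exact cell.*

*Proof.* In both components, use
$$\mathsf{open}=\alpha\gamma_{2p},\quad\mathsf{idle}=\sigma^p,\quad\mathsf{op}(b,b')=\sigma^{p-b}\,\gamma_{3p+b-b'}\,\sigma^{b'},\quad\mathsf{close}=\gamma_{2p}\beta.$$
Each operation has length $4p$. If $b'$ is written and $b$ is read next, the corresponding exponent $j_i$ is congruent to $b'-b$ modulo $p$. It is thus divisible by $p$ iff $b=b'$. ∎

### D.2 RBoxes That Are Not Tame

Fix a regular RBox that is not tame. We find a subset $\mathcal Q$ with an exact cell, which proves Theorem 3(1). All languages below refer to the chosen subset.

**Case 1: (T1) fails.** Let $u$ be a right argument of $R$ that contains two different roles. Keep only this axiom, so that $L(R)=Ru^*$. Write $u$ as a power of a primitive word $v$, of length $p\ge2$, and let $\sigma$ be the set of roles in $v$. Apply Lemma 5 with
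$$\alpha=R,\qquad\beta=\varepsilon,\qquad\gamma_r=v\,\sigma^{r-2p}\,\sigma^*\,v.$$

Since $v$ is primitive, it occurs in a power of $v$ only at offsets divisible by $p$. So fitting implies that $p$ divides each $j_i$. Conversely, if $p$ divides each $j_i$, the loops let us complete every $\gamma_r$ to a power of $v$, and the whole word after $R$ to a power of $u$. For a left argument, take $\alpha=\varepsilon$ and $\beta=R$.

From now on assume (T1). Cases 2 and 3 use the following construction for an iterated role $X$. Choose an axiom $\iota$ that makes $X$ iterated, and let $R$ be its head. Let $\mathcal Q_0$ be a set of inclusions, compositions, and propagations with heads $\preceq X$, and let $L_0$ be the language of $X$ under $\mathcal Q_0$. Put $\mathcal Q=\mathcal Q_0\cup\{\iota\}$, and choose $\alpha,\beta$ from the table.

| $\iota$ | $L(R)$ | $\alpha$ | $\beta$ |
|---|---|---|---|
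| $XX\sqsubseteq X$ | $L_0^+$ | $X$ | $X$ |
| $RX^k\sqsubseteq R$ | $R(L_0^k)^*$ | $RX$ | $XX^*$ |
| $X^kR\sqsubseteq R$ | $(L_0^k)^*R$ | $X$ | $XX^*R$ |

Then, for every word $w$,
$$\alpha w\beta\text{ fits }R\iff XwX\in L_0^+.\tag{4}$$
From right to left, the loop pads the number of factors to a multiple of $k$. From left to right, each word of $L_0$ contains $X$ at most once. Each $X$ supplied by the loop is therefore a factor by itself and can be removed.

**Case 2: (T2) fails.** Then some iterated role $X$ satisfies one of the following.

- (a) A subrole $Z$ of $X$ heads a composition with body $u$, or has an argument $u$ of length at least two.
- (b) A subrole $Z\ne X$ of $X$ has an argument $S$ of length one.
- (c) $X$ has an argument $Z$ of length one, which in turn has an argument $S$ of length one.

To see this, suppose that none of them ever holds. Excluding (a) and (b) shows that iterated roles head no compositions, have only arguments of length one, and have only plain proper subroles. Their arguments are themselves iterated, so excluding (c) makes those arguments plain. This is (T2).

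In (a), let $\mathcal Q_0$ contain the offending axiom and one chain of inclusions from $Z$ to $X$. Then $L_0$ consists of the roles on that chain, together with $\{u\}$, $Zu^*$, or $u^*Z$. Let $\sigma$ be the set of roles in $u$. These are all $\prec Z$, so none is on the chain. For $w_i\in\sigma^*$ and $r_i\ge1$, we have
$$XZ^{r_0}w_1Z^{r_1}\cdots w_mZ^{r_m}X\in L_0^+\iff\text{all }w_i\in u^*.$$
By (4), Lemma 5 applies with $p=|u|$ and $\gamma_r=Z^r$.

In (b), choose $\mathcal Q_0$ in the same way. In (c), let it contain the two propagations. Suppose that $S$ is a right argument of $Z$. In both situations, for $w\in\{X,S,Z\}^*$,
$$XZwZX\in L_0^+\iff ZwZ\in(X\cup ZS^*)^*\iff XS\text{ is not a factor of }w.$$
By (4), Lemma 4 applies with $P_0P_1=XS$. If $S$ is a left argument, replace $ZS^*$ by $S^*Z$ and take $P_0P_1=SX$.

From now on also assume (T2).

**Case 3: (T3) fails.** Let $\mathcal Q_0=\{SX\sqsubseteq X,\ XT\sqsubseteq X\}$ with $X$ iterated and $S\ne T$. Then $L_0=S^*XT^*$. For $w\in\{S,T,X\}^*$, the word $XXwXX$ lies in $L_0^+$ iff every maximal $X$-free factor of $w$ lies in $T^*S^*$. This holds iff $w$ avoids $ST$. By (4), Lemma 4 applies with $Z=X$ and $P_0P_1=ST$.

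**Case 4: (T4) fails.** Let $X^k$ and $Y^l$ be the offending right arguments of $R$, and take $\alpha=R$ and $\beta=\varepsilon$. Left arguments are handled in the same way, with $\alpha=\varepsilon$ and $\beta=R$.

Suppose first that one exponent is at least two, say $k$. Keep the two propagations, so that $L(R)=R(X^k\cup Y^l)^*$. Lemma 5 applies with $p=k$, $\sigma=X$, and $\gamma_r=Y^rY^*$.

Otherwise $k=l=1$, and $X$ has an argument $S\ne Y$, which has length one by (T2). Keep this propagation too. Then $L(R)$ is $R(Y\cup XS^*)^*$ or $R(Y\cup S^*X)^*$. Lemma 4 applies with $Z=X$ and with $P_0P_1=YS$ or $P_0P_1=SY$, respectively.

This exhausts the violations of tameness. ∎

### D.3 RBoxes of Large Span

Take a regular RBox of size $m$ and a role $R$ of span $\ell\ge2$. For each role of span at least two, keep one inclusion or composition that attains its span. Delete all other axioms, and call the result $\mathcal Q$. Fully unfolding $R$ gives a unique tree with $\ell$ leaves.

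Call an inner node *low* if all its children are leaves. Every leaf is a child of a node on the path from the root to some low node. The nodes on such a path carry distinct roles, so together they have at most $m$ children. There are thus at least $\ell/m$ low nodes, and some role $Z$ labels at least $\ell/m^2$ of them.

All nodes labelled $Z$ are low and have the same number $p\ge2$ of children. For each of them, take the number of leaves to its left, and let $H$ be the set of these numbers. Then $|H|\ge\ell/m^2$, and distinct elements of $H$ differ by at least $p$.

Let $\sigma$ be the set of leaf labels. Give the step $\sigma$ *weight* one and the step $Z$ weight $p$. The words of $L(R)$ over $\sigma\cup\{Z\}$ arise from the sequence of leaves by collapsing some nodes labelled $Z$. A nonempty sequence of these steps followed by $\sigma^*$ therefore fits $R$ iff

- its total weight is at most $\ell$, and
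- the weight preceding each step $Z$ belongs to $H$.

Define a cell with $\mathsf{open}=\mathsf{idle}=\sigma$ and $\mathsf{close}=\sigma\sigma^*$ in both components, and with

$$\begin{aligned}
\mathsf{op}(0,0)&=(Z\sigma^{p-1},\ Z\sigma^{p-1}),&\qquad\mathsf{op}(0,1)&=(Z\sigma^{p-1},\ \sigma^p),\\
\mathsf{op}(1,1)&=(Z\sigma^{p-1},\ \sigma^{p-1}Z),&\mathsf{op}(1,0)&=(\sigma^p,\ \sigma^{p-1}Z).
\end{aligned}$$

As long as all reads are correct, the weight of the first track of a bit exceeds that of its second track by $b(p-1)$ between operations, where $b$ is the current value. We show that, for large $H$, the KB of Lemma 3 entails its query iff the machine accepts.

**Soundness.** Suppose that all histories fit on some path from the initial to the final state. If an instruction on the path reads a wrong value, then the first one to do so is a test, by our assumption on machines. The two steps $Z$ of this test start at weights that differ by exactly $p-1$. These weights cannot both lie in $H$. Hence the path is an accepting run.

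**Completeness.** Take an accepting run with $t$ instructions, and assume $|H|>1+t(t+2)$. Before each instruction, insert waiting edges until the first track of the bit concerned first has a weight $h\in H$. Every step $Z$ of that instruction then starts at weight $h$.

We must show that $H$ is not exhausted. Let $g$ be the largest weight of any track before the waiting. The waiting track starts at weight at most $g$ and advances in steps of one, so $H$ has no element in $[g,h)$.

The weights of any two tracks differ by at most $tp$. After the instruction, all weights are therefore at most $h+(t+2)p$. Thus the number of elements of $H$ below the largest weight grows by at most $t+2$ for each instruction. After $\mathsf{open}$, this number is at most one.

By our assumption, some element of $H$ is always at least as large as every weight. Each waiting phase therefore ends. Before $\mathsf{close}$, all weights are at most $\max H\le\ell-p$, so all histories fit.

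Finally, a shortest accepting run has at most $2^n$ times as many instructions as the machine has states. Under the hypothesis of Theorem 3(2), we can compute a member of $\mathcal C$ with $\ell\ge2^{n'}$ and with $m$ polynomial in $n'$. Some $n'$ polynomial in the size of the machine ensures $\ell/m^2>1+t(t+2)$. Since $\mathcal Q\in\mathcal C$, Lemma 3 gives a polynomial-time reduction from acceptance to CQ answering for $\mathcal C$. ∎
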